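# A Short Proof and a Correction of the Approximate Optimality Theorem for the Fabs Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Forward and Backward Stagewise (Fabs) algorithm traces adaptive Lasso paths for smooth, possibly nonconvex losses. Its main theorem (Shi, Huang, Huang and Ma, 2018) asserts that every iterate satisfies the optimality conditions up to $m\varepsilon/w_*$, where $m$ bounds the second derivatives, $\varepsilon$ is the step size, and $w_*$ is the smallest weight. This statement cannot be proved at its printed strength, because it is false. Two examples show that the words "every point" and the constant fail for separate reasons. We prove a sharp corrected theorem from one Taylor inequality, without auxiliary lemmas. It bounds the error at every iterate under the original smoothness assumption. At the iterates addressed by the published proof, it gives the published tolerance whenever the weights differ by a factor of at most two, and this factor cannot be enlarged.

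**Keywords:** Forward and backward stagewise; Adaptive Lasso; Nonconvex loss; Approximate optimality; Counterexample

## 1. Introduction

Penalized regression estimates a coefficient vector $\beta\in\mathbb R^p$ by balancing fit against complexity. With a loss $L$ and the adaptive Lasso (aLasso) penalty, the objective is

$$Q(\beta;\lambda)=L(\beta)+\lambda\rho(\beta),\qquad \rho(\beta)=\sum_{l=1}^p w_l|\beta_l|, \tag{1}$$

where $\lambda>0$ is a tuning parameter and the weights are positive. Write $w_*=\min_l w_l$ and $w^*=\max_l w_l$.

Stagewise algorithms approximate the solutions over a range of $\lambda$ through small coordinate moves; see Tibshirani (2015) for an overview. The BLasso of Zhao and Yu (2007) combines forward and backward moves and selects them by comparing loss values. Its analysis, for strongly convex losses, examines the iterations at which $\lambda$ decreases and applies Taylor's formula there. Both ideas are used below. Shi et al. (2018) introduced Fabs, which selects its moves from the gradient and allows nonconvex losses. Their Theorem 1 is the following assertion, with the terminology recalled in Definition 1.

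> **Published claim.** If the second-order derivatives of $L$ are at most $m$, each Fabs iterate $\beta^t$ is a $\delta$-approximate solution at its tuning parameter $\lambda^t$, with $\delta=m\varepsilon/w_*$.

Their argument is the only one we know for this claim. It first studies how a forward step changes the penalty (their Lemma 1), then derives optimality against moves in the active coordinates (their Lemma 2), and finally treats active and inactive coordinates by separate expansions.

The aim of this note is a simpler proof. Since the claim is false, we prove a corrected statement and show that the corrections are necessary. The simplification comes from noticing that the two coordinates examined by Fabs are already the extreme ones, so bounding their derivatives bounds all the others. Neither lemma is then needed.

Section 2 reviews Fabs, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

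## 2. The Fabs algorithm

Let $1_l$ be the $l$th unit vector and $u_l=(\varepsilon/w_l)1_l$. At an iterate $\beta^t$, put

$$g_l=\frac{\nabla_lL(\beta^t)}{w_l},\qquad s_l=\operatorname{sign}(\beta^t_l),\qquad \mathcal A^t=\{l:\beta^t_l\neq0\}.$$

The forward and backward candidates are

$$
\begin{aligned}
\beta^+&=\beta^t-\operatorname{sign}(g_k)u_k, & k&\in\arg\max_{1\le l\le p}|g_l|,\\
\beta^-&=\beta^t-s_ju_j, & j&\in\arg\min_{l\in\mathcal A^t}(-s_lg_l).
\end{aligned}\tag{2}
$$

Define the forward gain and the backward cost by

$$F^t=\frac{L(\beta^t)-L(\beta^+)}{\varepsilon},\qquad B^t=\frac{L(\beta^-)-L(\beta^t)}{\varepsilon}, \tag{3}$$

with $B^t=\infty$ if $\mathcal A^t$ is empty.

Fabs moves backward when $Q(\beta^-;\lambda^t)<Q(\beta^t;\lambda^t)$. The path starts at zero, so each $w_l\beta_l^t$ is an integer multiple of $\varepsilon$. Hence $\rho(\beta^-)=\rho(\beta^t)-\varepsilon$, and the test is simply $B^t<\lambda^t$. The algorithm can therefore be written as follows, with its initial forward step numbered $t=-1$.

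**Algorithm 1 (Fabs).**

- **Step 1.** Set $t=-1$, $\beta^{-1}=0$ and $\lambda^{-1}=\infty$.
- **Step 2.** If $B^t<\lambda^t$, set $\beta^{t+1}=\beta^-$ and $\lambda^{t+1}=\lambda^t$. Otherwise set $\beta^{t+1}=\beta^+$ and $\lambda^{t+1}=\min\{\lambda^t,F^t\}$.
- **Step 3.** Increase $t$ by one. Stop if $\lambda^t\le\lambda_{\min}$, and otherwise return to Step 2.

Call $t$ a *relaxation index* if a forward step is taken and $\lambda^{t+1}=F^t$. At such an index,

$$F^t=\lambda^{t+1}\le\lambda^t\le B^t. \tag{4}$$

Every $t$ with $\lambda^{t+1}<\lambda^t$ is a relaxation index.

## 3. Properties of the Fabs path

### 3.1. Approximate optimality

We keep the notion of approximation used by Shi et al. (2018).

**Definition 1 ($\delta$-approximate solution).** A vector $\beta$ is a $\delta$-approximate solution of (1) at $\lambda$ if, for all $l$,

$$|\nabla_lL(\beta)+\lambda w_l\operatorname{sign}(\beta_l)|\le\delta\quad\text{when }\beta_l\ne0, \tag{5}$$

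$$|\nabla_lL(\beta)|\le\lambda w_l+\delta\quad\text{when }\beta_l=0. \tag{6}$$

It is a stationary point if these conditions hold with $\delta=0$.

**Theorem 1.** *Let $L$ be twice continuously differentiable, with $\partial^2L/\partial\beta_l^2\le m$ for all $l$ and some $m\ge0$. Put*

$$\eta=\frac{m\varepsilon}{2w_*^2},\qquad r^t(\lambda)=\max\{0,\ F^t-\lambda,\ \lambda-B^t\}.$$

*For every $t$ and every real $\lambda$, the iterate $\beta^t$ is a $\delta$-approximate solution at $\lambda$ with $\delta=w^*\{\eta+r^t(\lambda)\}$. In particular, if $t$ is a relaxation index and $\lambda^{t+1}\le\lambda\le\lambda^t$, one may take*

$$\delta=w^*\eta=\frac{w^*}{2w_*}\cdot\frac{m\varepsilon}{w_*}. \tag{7}$$

The tolerance (7) is half the published one for equal weights, and is at most the published one whenever $w^*\le2w_*$. Example 2 shows that it is sharp for every value of $w^*/w_*$.

**Remark 1 (The term $r^t$ cannot be dropped).** Suppose also that $\partial^2L/\partial\beta_l^2\ge-m$. Taylor's formula then gives $F^t\le|g_k|+\eta$ and $B^t\ge-s_jg_j-\eta$. If $\beta^t$ is a $\delta$-approximate solution at $\lambda\ge0$, then $|g_k|\le\lambda+\delta/w_*$ and $-s_jg_j\ge\lambda-\delta/w_*$. (The statements involving $j$ are omitted if $\mathcal A^t$ is empty.) It follows that

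$$\delta\ge w_*\{r^t(\lambda)-\eta\}.$$

Thus, for unit weights, the smallest valid tolerance at any iterate lies within $m\varepsilon/2$ of $r^t(\lambda)$.

**Remark 2 (Recovering the published constant for all weights).** Let $\eta_l=m\varepsilon/(2w_l^2)$. Modify (2) so that $k$ maximizes $|g_l|-\eta_l$ and $j$ minimizes $-s_lg_l+\eta_l$. This selects coordinates from a quadratic model, in the spirit of Tseng and Yun (2009). The Taylor inequality (A.1) holds with $\eta_l$ in place of $\eta$, so

$$|g_l|-\eta_l\le|g_k|-\eta_k\le F^t,\qquad B^t\le-s_jg_j+\eta_j\le-s_lg_l+\eta_l,$$

for all $l$ and all $l\in\mathcal A^t$, respectively. By (4), the modified algorithm attains $\delta=\max_lw_l\eta_l=m\varepsilon/(2w_*)$ at every relaxation index, whatever the weights.

### 3.2. Convergence

The next result replaces Proposition 1 of Shi et al. (2018), which asserts convergence of each path point to a stationary point. It shows that the relaxation indices cover the whole range of tuning parameters. It is not used in proving Theorem 1.

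**Proposition 1.** *In the setting of Theorem 1, suppose that $\lambda_{\min}>0$ and that $L$ is bounded below. Add a constant so that $L\ge0$.*

1. *Fabs stops after finitely many steps.*
2. *For $\lambda\ge\lambda_{\min}$, let $\beta_\varepsilon(\lambda)$ be the last iterate with $\lambda^t>\lambda$. It is a $w^*\eta$-approximate solution at $\lambda$. As $\varepsilon\to0$, these vectors remain bounded, and all their limit points are stationary at $\lambda$.*
3. *If $L$ is convex, then every $t\ge0$ with $\lambda^t>\eta$ satisfies*
$$Q(\beta^t;\lambda^t)\le\frac{\lambda^t+\eta}{\lambda^t-\eta}\,\min_\beta Q(\beta;\lambda^t).$$

Part 3 parallels Mairal and Yu (2012, Section 4), who convert approximate optimality conditions into a relative error bound for the least squares Lasso.

## 4. Counterexamples to the published claim

Neither example involves a backward step or a tie between coordinates. Both remain valid whether $m$ is read as a bound on the entries of the Hessian, on their absolute values, or on its operator norm. In both, take $0<\lambda_{\min}\le1/16$. The losses are nonnegative, so (1) has a minimizer, and hence a stationary point, for every $\lambda>0$.

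### 4.1. The smoothed 0–1 loss

**Example 1 ("Every point" fails).** Consider the classification loss $n^{-1}\sum_iS(-y_iX_i\beta)$ studied by Shi et al., with $S(v)=1/(1+e^{-v})$. Take $p=1$, $w_1=1$, and four observations with $y_iX_i=1,1,1,-2$. Then

$$L(\beta)=\tfrac14\{3S(-\beta)+S(2\beta)\}.$$

Since $|S''|\le1/4$, we have $|L''|\le1$ and may take $m=1$. With $c=\cosh\beta$, the identity $S'(v)=1/(2+2\cosh v)$ gives

$$h(\beta):=-L'(\beta)=\frac18\left(\frac3{1+c}-\frac1{c^2}\right).$$

On $[0,\log2]$ we have $1\le c\le5/4$, so $2/c^3>1>3/(1+c)^2$. Thus $h$ increases strictly on this interval, from $h(0)=1/16$ to $h(\log2)=13/150$.

Let $\varepsilon=(\log2)/N$, and let $a_i$ be the mean of $h$ over $[i\varepsilon,(i+1)\varepsilon]$. Then $1/16<a_0<\dots<a_{N-1}$. The first step gives $\beta^0=\varepsilon$ and $\lambda^0=a_0\le1/16+\varepsilon$. If $0\le t\le N-2$, $\beta^t=(t+1)\varepsilon$ and $\lambda^t=a_0$, then

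$$B^t=a_t\ge\lambda^t,\qquad F^t=a_{t+1}>\lambda^t.$$

So Fabs moves forward by $\varepsilon$ and leaves $\lambda$ unchanged. By induction, $\beta^{N-1}=\log2$ and $\lambda^{N-1}=a_0$. At this iterate,

$$|L'(\beta^{N-1})+\lambda^{N-1}|=\frac{13}{150}-a_0\ge\frac{29}{1200}-\varepsilon.$$

For $N\ge60$ this exceeds the claimed tolerance $\varepsilon$. In fact, no tolerance tending to zero with $\varepsilon$ can hold at all iterates. Moreover, $(\beta^{N-1},\lambda^{N-1})\to(\log2,1/16)$, and $\log 2$ is not stationary at $\lambda=1/16$. So Proposition 1 of Shi et al. fails as well.

The published proof misses these iterates because it applies their Lemma 2, whose hypothesis is that $t$ is a relaxation index.

### 4.2. Least squares with unequal weights

**Example 2 (The constant fails at a relaxation index).** Let $W\ge1$, $0<\varepsilon<1$ and $0<\theta<\varepsilon/4$. Take

$$L(\beta)=\tfrac12\|\beta-y\|_2^2,\qquad y=\big(1,\ 1-\theta,\ W(1-2\theta)\big),\qquad w=(1,1,W),$$

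so that $m=w_*=1$. At zero, the values $|g_l|$ are $1,\ 1-\theta,\ 1-2\theta$. Hence $\beta^0=(\varepsilon,0,0)$ and $\lambda^0=1-\varepsilon/2$. At $\beta^0$, they are $1-\varepsilon,\ 1-\theta,\ 1-2\theta$. Thus $k=2$ and

$$F^0=1-\theta-\varepsilon/2<\lambda^0=B^0.$$

So $t=0$ is a relaxation index. The third coordinate is zero and satisfies

$$|\nabla_3L(\beta^0)|-\lambda^0w_3=W(\varepsilon/2-2\theta).$$

As $\theta\to0$, this tends to $W\varepsilon/2=w^*\eta$, which proves that (7) is sharp. For every $W>2$ and small enough $\theta$, it exceeds the claimed tolerance $\varepsilon$. For instance, $W=8$ and $\theta=\varepsilon/8$ give $2\varepsilon$.

Here the published proof fails because it takes $\beta^+$ to have the smallest loss among all forward moves. That is the BLasso rule, and it does not follow from the Fabs rule (2).

## 5. Discussion

The approximate optimality of Fabs rests on one fact: up to $\eta$, the forward gain bounds all normalized derivatives from above, and the backward cost bounds the signed active ones from below. The algorithm relaxes $\lambda$ exactly when it lies between these two numbers. This gives the short proof and also explains where the published claim breaks down.

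In practice, a user who wants approximate stationarity should select the final model among the relaxation indices. When the aLasso weights vary widely, the rule in Remark 2 removes the factor $w^*/w_*$ from the guarantee. For nonconvex losses, these results concern stationarity and do not establish local or global minimality.

## Appendix. Proofs

### Proof of Theorem 1

For every $l$ and every $s\in\{-1,0,1\}$, Taylor's formula in the $l$th coordinate gives

$$\frac{L(\beta^t-su_l)-L(\beta^t)}{\varepsilon}\le-sg_l+\frac{m\varepsilon}{2w_l^2}\le-sg_l+\eta. \tag{A.1}$$

Applying (A.1) to $\beta^-$ and to $\beta^+$ yields the two outer inequalities in

$$B^t-\eta\ \le\ -s_jg_j\ \le\ -s_lg_l\ \le\ |g_l|\ \le\ |g_k|\ \le\ F^t+\eta\qquad(l\in\mathcal A^t). \tag{A.2}$$

The inner ones follow from the choice of $j$ and $k$, and the last two inequalities hold for every $l$.

Put $d=\eta+r^t(\lambda)$. The left end of (A.2) is at least $\lambda-d$, and the right end is at most $\lambda+d$. Hence $|g_l+\lambda s_l|\le d$ for $l\in\mathcal A^t$, and $|g_l|\le\lambda+d$ for every $l$. Multiplying by $w_l$ gives (5) and (6) with $\delta=w^*d$. At a relaxation index, (4) shows that $r^t(\lambda)=0$ for $\lambda^{t+1}\le\lambda\le\lambda^t$. ∎

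### Proof of Proposition 1

We first derive a descent property, versions of which appear in Zhao and Yu (2007) and Shi et al. (2018). A forward step lowers $L$ by $\varepsilon F^t\ge\varepsilon\lambda^{t+1}$ and raises $\rho$ by at most $\varepsilon$. A backward step strictly lowers $Q$ at fixed $\lambda$. Thus, whenever $\lambda^{t+1}\ge0$,

$$Q(\beta^{t+1};\lambda^{t+1})\le Q(\beta^t;\lambda^{t+1}). \tag{A.3}$$

Let $q^t=Q(\beta^t;\lambda^t)$ for $t\ge0$. The tuning parameters are nonincreasing. So, as long as they are nonnegative, $q^t$ is nonincreasing, is at most $L(0)$, and falls strictly at backward steps. Since $L\ge0$,

$$\rho(\beta^t)\le L(0)/\lambda_{\min}\quad\text{whenever }\lambda^t>\lambda_{\min}. \tag{A.4}$$

**1.** Suppose that Fabs never stops. By (A.4), the iterates lie in a bounded, hence finite, subset of the lattice generated by the $u_l$. Each $\varepsilon\lambda^t$ with $t\ge0$ is a difference of two loss values on this set, so $q^t$ takes finitely many values. There are therefore only finitely many backward steps. Every later step lowers $L$ by at least $\varepsilon\lambda_{\min}$, contradicting $L\ge0$.

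**2.** By part 1, the last index with $\lambda^t>\lambda$ exists and satisfies $\lambda^{t+1}\le\lambda<\lambda^t$. It is a relaxation index, so (7) applies. Boundedness follows from (A.4).

Let $\bar\beta$ be a limit along a sequence $\varepsilon\to0$. Both (5) and (6) imply $|\nabla_lL|\le\lambda w_l+\delta$, so $|\nabla_lL(\bar\beta)|\le\lambda w_l$ for all $l$. If $\bar\beta_l\neq0$, the $l$th coordinates eventually have the sign of $\bar\beta_l$, and (5) passes to the limit with $\delta=0$. Thus $\bar\beta$ is stationary.

**3.** Put $\lambda=\lambda^t$, and let $\tau<t$ be the last index with $\lambda^\tau>\lambda$. Then $\lambda^{\tau+1}=\dots=\lambda^t=\lambda$, so (A.3) gives $Q(\beta^t;\lambda)\le Q(\beta^\tau;\lambda)$. Also $F^\tau=\lambda\le B^\tau$. Hence (A.2) at $\tau$ gives, for every $\beta$,

$$\nabla L(\beta^\tau)^\top\beta\ge-(\lambda+\eta)\rho(\beta),\qquad-\nabla L(\beta^\tau)^\top\beta^\tau\ge(\lambda-\eta)\rho(\beta^\tau).$$

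Substituting these into the convexity inequality $L(\beta)\ge L(\beta^\tau)+\nabla L(\beta^\tau)^\top(\beta-\beta^\tau)$ yields the middle inequality in

$$(1-\eta/\lambda)\,Q(\beta^\tau;\lambda)\le Q(\beta^\tau;\lambda-\eta)\le Q(\beta;\lambda+\eta)\le(1+\eta/\lambda)\,Q(\beta;\lambda).$$

The outer two hold because $L\ge0$. Dividing by $1-\eta/\lambda>0$ and minimizing over $\beta$ completes the proof. ∎
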